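# Efficient transfer in variable-reward reinforcement learning with few conflicting tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** In variable-reward transfer learning, tasks share their dynamics and differ in the weights given to $n$ reward features. We ask when a small cache of policies that serves most tasks can be learned efficiently, given an exact solver for single tasks and a convex set of weights. Two tasks *conflict* if every policy loses more than $\gamma$ on average over the two. If the largest set of pairwise conflicting tasks has size $M$, some task distribution needs $\Omega(M)$ policies. We prove a converse. For every distribution, polynomially many samples and solver calls yield $O(M\log\frac1{\epsilon\delta})$ policies that, with probability $1-\delta$, are $O(\gamma\log(n\log M))$-optimal on all but an $\epsilon$ fraction of the tasks. For learners that use the solver as a black box, the loss of $\log n$ is unavoidable with polynomially many calls, even when $n^3$ policies are $\gamma$-optimal for all weights. If the weight set is symmetric, $M$ policies are $\gamma$-optimal on all of it, and gains differ by at most $\Lambda\gamma$, the loss is $O(\log(\Lambda\log M))$, with no dependence on $n$ in samples or calls. This loss is also optimal when $\Lambda$ is of order $\log M$.

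**Keywords** Transfer learning · Multi-criteria learning · Successor features · Oracle complexity

## 1 Introduction

An agent whose priorities change should not have to start learning again each time. Mehta et al. (2008) formalized this for semi-Markov decision processes (SMDPs) whose rewards are weighted sums of $n$ features. Their algorithm, VRRL, solves sampled tasks and caches the resulting policies, until the cache holds a near-optimal policy for most new tasks. They called a learner *sample-efficient* if it needs polynomially many tasks. Their general bound for VRRL is exponential in $n$.

Some families need exponentially many policies, so no learner can always produce a small cache. The question is which families allow efficient transfer, and how to achieve it. In particular, if a few policies would do, can they be found? The difficulty is that a solver returns a policy specialized to one task, whereas the cache needs policies that are good for many.

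In this paper, we answer these questions for convex sets of weights, up to a logarithmic factor in accuracy. The relevant quantity is the *conflict number*, the size of the largest set of tasks in which no two can share a good policy. It is an obvious obstacle to a small cache, and we show that it is the only one. The learner repeatedly replaces two compatible tasks by their average and caches the solutions of the final averages. Its cost is polynomial in $n$ and the conflict number. Its loss in accuracy is $O(\log n)$ whenever the conflict number is at most $2^n$.

We then show that this loss cannot be removed. For families covered by $n^3$ policies, the best loss attainable with $n^a$ black-box solver calls is $\Theta(\log n/\log a)$, for $a$ between a constant and a small power of $n$. For symmetric weight sets and a moderate range of gains, polynomially many calls give the smaller optimal loss $\Theta(\log\log M)$, where $M$ is the size of the cover.

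Section 2 defines covers and conflicts. Section 3 gives the algorithm and its analysis, and Sect. 4 proves the lower bounds. We discuss related work in Sect. 5 and open questions in Sect. 6.

## 2 Variable-reward transfer learning

### 2.1 Gain vectors and solvers

A *family* is a finite SMDP with a fixed start state and $n$ real-valued reward features. A *task* is a weight vector $\mathbf w\in\mathbb R^n$. Each policy has a gain vector $\boldsymbol\rho$, and its average reward on task $\mathbf w$ is $\mathbf w\cdot\boldsymbol\rho$ (Mehta et al. 2008, Theorem 1). We use only this linearity, so the results also hold for discounted and finite-horizon returns.

Let $K$ be the finite set of gain vectors of deterministic stationary policies. We identify a policy with its gain vector. The optimal gain and the regret are

$$g(\mathbf w)=\max_{\boldsymbol\rho\in K}\mathbf w\cdot\boldsymbol\rho,\qquad \operatorname{reg}(\mathbf w,\boldsymbol\rho)=g(\mathbf w)-\mathbf w\cdot\boldsymbol\rho .$$

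A set of policies *serves* $\mathbf w$ at accuracy $\gamma$ if one of them has regret at most $\gamma$ on $\mathbf w$.

A *solver* takes any $\mathbf w\in\mathbb R^n$ and returns an optimal policy with its gain vector. As in Mehta et al. (2008), a call has unit cost. A *black-box learner* sees the family only through the solver and caches only policies that the solver has returned.

### 2.2 Covers and conflicts

Tasks are drawn independently from an unknown distribution $D$ on a compact convex set $\mathcal W\subset\mathbb R^n$, such as a simplex, a cube or a ball. Throughout, $\gamma>0$.

**Definition 1** An $(\epsilon,\gamma)$-*cover* for $D$ is a set of policies that serves a task drawn from $D$ at accuracy $\gamma$ with probability at least $1-\epsilon$. The *cover number* $N(\gamma)$ is the least number of policies that serve all of $\mathcal W$ at accuracy $\gamma$.

For tasks $\mathbf a_1,\dots,\mathbf a_r$ with mean $\bar{\mathbf a}$, let

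$$\operatorname{gap}(\mathbf a_1,\dots,\mathbf a_r)=\frac1r\sum_i g(\mathbf a_i)-g(\bar{\mathbf a})=\min_{\boldsymbol\rho\in K}\frac1r\sum_i\operatorname{reg}(\mathbf a_i,\boldsymbol\rho).\tag{1}$$

Any optimal policy for $\bar{\mathbf a}$ attains the minimum.

**Definition 2** Two tasks *conflict* if their gap exceeds $\gamma$. The *conflict number* $\kappa(\gamma)$ is the largest size of a set of pairwise conflicting tasks in $\mathcal W$.

**Lemma 1** *We have $\kappa(\gamma)\le N(\gamma)$. Moreover, there is a distribution on $\mathcal W$ for which every $(\epsilon,\gamma)$-cover has at least $(1-\epsilon)\kappa(\gamma)$ policies.*

*Proof* By (1), no policy serves two conflicting tasks at accuracy $\gamma$. This gives the first claim. For the second, take the uniform distribution on a largest conflicting set. □

Caching the solutions of sampled tasks does not exploit a small cover. Let $n$ be even, $\mathcal W=[-1,1]^n$ and $0<\eta\le1/8$. Take one state whose actions have the feature vectors $\mathbf e_1,\dots,\mathbf e_n$ and $\boldsymbol\rho_T=(1+\eta)\frac2n\mathbf 1_T$, for all sets $T$ of $n/2$ coordinates. The $n$ unit vectors serve all of $\mathcal W$ at accuracy $\eta$.

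Now let the task be $\mathbf 1_T$ for a uniformly random $T$. Its only optimal policy is $\boldsymbol\rho_T$. This policy serves a fresh task $\mathbf 1_{T'}$ at accuracy $1/4$ only if $|T\cap T'|\ge3n/8$, which has probability at most $e^{-n/16}$. Thus VRRL needs exponentially many tasks.

Each unit vector is $\eta$-optimal for half of these tasks, so the example also contradicts Theorem 3 of Mehta et al. (2008). That proof assumes that an optimal policy for a task is good wherever a near-optimal policy for it is good. We do not use that theorem.

## 3 Transfer by merging tasks

### 3.1 Algorithm description

To obtain a policy that generalizes, we want the solver to optimize for a large group of tasks with a small gap. Searching directly for such a group is expensive. Pairs are easy to find, because any $\kappa(\gamma)+1$ tasks contain two that do not conflict. Since $\mathcal W$ is convex, their average is again a task, and the same argument applies to the averages. Each level of merging doubles the size of a group and adds at most $\gamma$ to its gap.

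Algorithm 1 merges $r\ge2$ items at a time, and $r=2$ is the main case. It is given $M,\gamma,\epsilon,\delta$ and a target group size $k_0\ge3$. It sets

$$L=\lceil\log_r k_0\rceil,\quad k=r^L,\quad m=2Mk,\quad \Gamma=(2L+4)\gamma,\quad R=\Big\lceil16\ln\frac1{\epsilon\delta}\Big\rceil .$$

**Algorithm 1** Transfer by merging

```
 1: cache ← ∅
 2: repeat R times
 3:    Draw ⌈2m/ε⌉ tasks from D and solve each
 4:    Keep those that the cache does not serve at accuracy Γ
 5:    if at least m tasks are kept then
 6:       Place the first m of them on level 0
 7:       for ℓ = 0, …, L−1 do
 8:          while level ℓ has more than (r−1)M items do
 9:             Among any (r−1)M+1 of them, find the r with least gap
10:             Remove these r items and place their mean on level ℓ+1
11:       Solve M of the items on level L and cache the policies
12: return cache
```

A new task is handled as in VRRL, by choosing the cached policy that maximizes $\mathbf w\cdot\boldsymbol\rho$.

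### 3.2 Theoretical analysis

We first show that one round serves a constant fraction of its sample.

**Lemma 2** *Suppose that $r=2$ and $\kappa(\gamma)\le M$, or that $r\ge2$ and $N(\gamma)\le M$. Starting from any $m$ tasks in $\mathcal W$, level $L$ receives at least $M$ items. The $M$ policies of step 11 serve at least $m/4$ of the tasks at accuracy $2L\gamma$.*

*Proof* All items lie in $\mathcal W$ by convexity. The gap found in step 9 is at most $\gamma$. Under the first hypothesis this follows from Definition 2, since equal items have gap zero. Under the second, $r$ of the $(r-1)M+1$ items are served by the same policy of the cover, and (1) applies.

An item on level $\ell$ is the mean of a group of $r^\ell$ sampled tasks. By (1), the gap of a merged group equals the average gap of its $r$ parts plus the gap of their $r$ means. By induction, a group on level $\ell$ has gap at most $\ell\gamma$.

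The items left below level $L$ account for at most

$$(r-1)M\sum_{\ell<L}r^\ell<Mk$$

tasks. More than $Mk$ tasks therefore reach level $L$, in disjoint groups of size $k$. The policy computed for such a group has average regret at most $L\gamma$ on it. Regrets are nonnegative, so at least half of the group has regret at most $2L\gamma$. The $M$ groups give $Mk/2=m/4$ such tasks. □

Next we pass from the sample to the distribution. Below, $c_0$ is a sufficiently large absolute constant.

**Lemma 3** *Let $k\ge c_0n\ln(2M)$, fix $\theta\ge 0$, and draw $m=2Mk$ tasks from a distribution $Q$. With probability at least $3/4$, any $M$ policies that serve a quarter of the sample at accuracy $\theta$ serve a set of $Q$-measure at least $1/8$ at accuracy $\theta$.*

*Proof* The condition $\mathbf w\cdot\boldsymbol\rho\ge g(\mathbf w)-\theta$ defines a homogeneous halfspace in the coordinates $(\mathbf w,g(\mathbf w)-\theta)\in\mathbb R^{n+1}$. By Sauer's lemma, unions of $M$ such sets cut out at most

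$$\Pi=\Big(\frac{2em}{n+1}\Big)^{(n+1)M}$$

subsets of any $2m$ tasks. By Vapnik and Chervonenkis (1971), the probability that the empirical and true measures of some union differ by more than $t$ is at most $4\Pi e^{-mt^2/8}$, provided that $mt^2\ge2$. For $t=1/8$ this bound is

$$4\exp\Big(M\Big[(n+1)\ln\frac{4eMk}{n+1}-\frac{k}{256}\Big]\Big),$$

which is at most $1/4$ when $c_0$ is large. □

**Theorem 1** *Let $\mathcal W$ be compact and convex with $\kappa(\gamma)\le M$, and let $\epsilon,\delta\in(0,\frac12]$. Run Algorithm 1 with $r=2$ and $k_0=c_0n\ln(2M)$. For every distribution $D$ on $\mathcal W$, with probability at least $1-\delta$ it returns an $(\epsilon,\Gamma)$-cover, where*

$$\Gamma=O\big(\gamma\ln(2n\ln 2M)\big).$$

*The cache has at most $MR=O(M\ln\frac1{\epsilon\delta})$ policies. The algorithm draws $O(RMn\ln(2M)/\epsilon)$ tasks, makes $O\big(RMn\ln(2M)(1/\epsilon+M^2)\big)$ solver calls, and performs polynomially many other arithmetic operations.*

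*Proof* At the start of a round, let $u$ be the $D$-measure of the tasks that the cache does not serve at accuracy $\Gamma$. Suppose that $u>\epsilon$.

The expected number of tasks kept in step 4 is at least $2m$. By the Chernoff bound, at least $m$ are kept with probability at least $1-e^{-m/4}\ge3/4$. Given this event, the first $m$ are independent draws from the distribution $Q$ obtained by conditioning $D$ on not being served. Lemmas 2 and 3, with $\theta=2L\gamma$, show that with probability at least $3/4$ the new policies serve $Q$-measure at least $1/8$ at accuracy $\Gamma$. So with probability at least $1/2$, the round reduces $u$ to at most $7u/8$.

The value of $u$ never increases. Hence the expectation of $u\,\mathbb 1[u>\epsilon]$ is multiplied by at most $15/16$ in each round. After $R$ rounds it is at most $\epsilon\delta$, and Markov's inequality gives $\Pr(u>\epsilon)\le\delta$.

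A round performs at most $m$ merges. Each needs at most $\binom{rM}{r}\le(eM)^r$ solver calls. Since $k\le rk_0$, the stated costs follow. □

The solver need not be exact. Suppose that it deterministically returns an $\eta$-optimal policy with its true gain vector. Each chosen merge then has gap at most $\gamma+2\eta$, and each final policy has average regret at most $L(\gamma+3\eta)$ on its group. If we run the algorithm with $\gamma+3\eta$ in place of $\gamma$, the same proof gives an $(\epsilon,\Gamma+\eta)$-cover.

Theorem 1 competes with every method that works for all distributions, whatever its cost.

**Corollary 1** *Suppose that every distribution on $\mathcal W$ has a $(\frac12,\gamma)$-cover with at most $M_0$ policies. Then Theorem 1 applies with $M=2M_0$.*

*Proof* Lemma 1 gives $\kappa(\gamma)\le2M_0$. □

Pairwise conflicts also control the number of policies needed for *all* weights. The next statement concerns existence only.

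**Corollary 2** *Let $M=\kappa(\gamma)$ and let $\Gamma$ be as in Theorem 1. Then $N(\gamma)\ge M$ and $N(\Gamma)=O(nM\ln 2M)$.*

*Proof* The first inequality is in Lemma 1. By Lemmas 2 and 3, for every distribution on $\mathcal W$ some single policy serves measure at least $\alpha=1/(8M)$ at accuracy $\Gamma$.

There are finitely many policies, and so finitely many patterns of which policies serve a task. The minimax theorem gives a distribution on $K$ under which every $\mathbf w\in\mathcal W$ is served with probability at least $\alpha$. The policies that serve $\mathbf w$ are those in a halfspace of $\mathbb R^n$. For any distribution on $K$, some $O(\frac n\alpha\ln\frac1\alpha)$ points of $K$ meet every halfspace of measure at least $\alpha$ (Blumer et al. 1989). These points serve all of $\mathcal W$. □

The factor $\log n$ in Theorem 1 and Corollary 2 cannot be improved, even with unlimited computation.

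**Proposition 1** *For all large $n$ there is a family on the probability simplex with $\kappa(2)=1$, and a distribution for which every $(\frac12,\frac14\log_2n)$-cover has at least $2^{\lfloor\sqrt n\rfloor-1}$ policies.*

*Proof* Take one state. Its actions are the vectors $\mathbf p$ of positive multiples of $1/(2n)$ with sum at most 1, and their features are $\log_2p_u$. Let $H$ denote entropy in bits. Gibbs' inequality and the choice $p_u=(\lfloor nw_u\rfloor+1)/(2n)$ give

$$-H(\mathbf w)-1\le g(\mathbf w)\le-H(\mathbf w).$$

The entropy of a midpoint exceeds the average entropy of the endpoints by at most 1. So every pair has gap at most 2.

Let a task be the mean of $\tau=\lfloor\sqrt n\rfloor$ independent, uniformly chosen unit vectors. Then $g(\mathbf w)\ge-\frac12\log_2n-1$. For a fixed $\mathbf p$, at most $n^{7/8}$ coordinates have $p_u>n^{-7/8}$. If at most $\tau/8$ draws fall among them, the regret of $\mathbf p$ is at least

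$$\Big(\frac{49}{64}-\frac12\Big)\log_2n-1>\frac14\log_2n .$$

The opposite event has probability at most $2^\tau n^{-\tau/64}\le2^{-\tau}$. Each policy thus serves measure at most $2^{-\tau}$. □

### 3.3 Larger merges and symmetric weight sets

If a small cover exists, we can trade solver calls for accuracy by increasing $r$. If rewards can also be negated, we can remove the dependence on $n$. We say that the family has *spread* $\Lambda\ge1$ if, on each task in $\mathcal W$, the gains of any two policies differ by at most $\Lambda\gamma$.

**Lemma 4** *Suppose that $\mathcal W=-\mathcal W$, that $N(\gamma)\le M$, and that the spread is $\Lambda$. Let $k\ge c_0\Lambda^2\ln^2(2M)$, fix $\theta\ge0$, and draw $m=2Mk$ tasks from a distribution $Q$ on $\mathcal W$. With probability at least $3/4$, any $M$ policies that serve a quarter of the sample at accuracy $\theta$ serve $Q$-measure at least $1/8$ at accuracy $\theta+4\gamma$.*

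*Proof* Let $P$ be the convex hull of a cover with at most $M$ policies. For every $\boldsymbol\rho\in K$,

$$\max_{\mathbf w\in\mathcal W}\ \min_{\mathbf y\in P}\ \mathbf w\cdot(\boldsymbol\rho-\mathbf y)\le\gamma .$$

By the minimax theorem and symmetry, some $\mathbf y(\boldsymbol\rho)\in P$ satisfies $|\mathbf w\cdot(\boldsymbol\rho-\mathbf y(\boldsymbol\rho))|\le\gamma$ for all $\mathbf w\in\mathcal W$.

Let $s=\lceil\Lambda^2\ln(256M)\rceil$. Let $A$ be the set of averages of $s$ cover vectors, so that $|A|\le M^s$. We extend "serves" to these vectors by the same formula. Consider the event that every $M$-tuple from $A$ serves, at accuracy $\theta+2\gamma$, a set whose $Q$-measure is at least its empirical measure minus $1/16$. By Hoeffding's inequality, this fails with probability at most $M^{sM}e^{-m/128}\le1/4$. Assume that it holds.

Let $\boldsymbol\rho_1,\dots,\boldsymbol\rho_M$ serve a quarter of the sample at accuracy $\theta$. Let $\mathbf z_i\in A$ be the average of $s$ independent cover vectors, each with expectation $\mathbf y(\boldsymbol\rho_i)$. Call $\mathbf w$ *bad* if $|\mathbf w\cdot(\mathbf z_i-\boldsymbol\rho_i)|>2\gamma$ for some $i$. By Hoeffding's inequality, a fixed $\mathbf w$ is bad with probability at most $2Me^{-2s/\Lambda^2}\le1/128$. So the $\mathbf z_i$ can be chosen such that the empirical measure and the $Q$-measure of the bad set sum to at most $1/64$.

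Outside the bad set, passing between the $\boldsymbol\rho_i$ and the $\mathbf z_i$ changes regrets by at most $2\gamma$. We pass to the $\mathbf z_i$ on the sample and back to the $\boldsymbol\rho_i$ under $Q$. The measure served at accuracy $\theta+4\gamma$ is at least $\frac14-\frac1{16}-\frac1{64}\ge\frac18$. □

**Theorem 2** *Let $\mathcal W$ be compact and convex with $N(\gamma)\le M$, let $r\ge2$, and let $\epsilon,\delta\in(0,\frac12]$. Take either*

*(a) $k_0=c_0n\ln(2M)$, or*

*(b) $k_0=c_0\Lambda^2\ln^2(2M)$, provided that $\mathcal W=-\mathcal W$ and the spread is $\Lambda$.*

*For every $D$ on $\mathcal W$, with probability at least $1-\delta$ Algorithm 1 returns an $(\epsilon,\Gamma)$-cover with at most $MR$ policies, where*

$$\Gamma=\big(2\lceil\log_rk_0\rceil+4\big)\gamma .$$

*It draws $O(RrMk_0/\epsilon)$ tasks and makes $O\big(RrMk_0(1/\epsilon+(eM)^r)\big)$ solver calls.*

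*Proof* Repeat the proof of Theorem 1 with the second hypothesis of Lemma 2. In case (b), use Lemma 4 in place of Lemma 3, noting that $2L\gamma+4\gamma=\Gamma$. □

For example, suppose that gains lie in $[-1,1]$, that $\gamma\le1/2$ and that $M\ge3$. Case (b) with $r=2$ then gives accuracy $O(\gamma\log\frac1\gamma+\gamma\log\log M)$, however many features there are.

## 4 Limits of black-box transfer

In Proposition 1, no small accurate cache exists. We now show that the logarithmic loss remains when one does exist, because the learner cannot find it.

### 4.1 The lower bound

**Theorem 3** *Let $a\ge1$ be an integer, and put $\lambda=a+4$ and $\sigma=10\lambda$. Consider either of the following cases:*

*(a) $\mathcal W$ is the probability simplex in $\mathbb R^n$ and $C=\lfloor\frac14\log_\sigma n\rfloor$;*

*(b) $\mathcal W$ is the unit $\ell_1$ ball in $\mathbb R^n$ and $C=\lfloor\log_\sigma(\frac18\ln n)\rfloor$.*

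*Assume that $C\ge8$. There are $\gamma>0$ and a distribution $D$ on $\mathcal W$ with the following property. For every randomized black-box learner making at most $n^a$ solver calls, there are a family with $N(\gamma)\le n^3$ and an exact solver for it such that, with probability at least $1-2/n$, the cache serves $D$-measure at most $n^{-4}$ at accuracy $C\gamma/32$. In case (b) the family has spread $C/4$.*

The learner may know $D$, query weights outside $\mathcal W$, and cache every policy that it sees.

To compare with Theorem 2, take $M=n^3$, constant $\epsilon$ and $\delta$, and $r$ proportional to $a$. Suppose that $a$ exceeds an absolute constant and that $C\ge8$. In case (a), the optimal loss with $n^a$ calls is $\Theta(\log n/\log a)$. In case (b), for families of spread $\ln M$, it is $\Theta(\log\log M/\log a)$.

The idea is to make the cover a set of random vectors and to surround it with decoy policies. In any fixed direction, the decoys almost surely do at least as well as the cover, so the solver never reveals it. Yet they are never much better than the cover, and each is useful for very few tasks.

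### 4.2 Two feature distributions

For a finitely supported random variable $\xi$, let $\xi^*$ be its largest value, and let

$$\varphi(t)=\frac1t\ln\mathrm E\,e^{t\xi}\qquad(t>0).$$

The function $\varphi$ is nondecreasing. We need it to grow slowly over many scales.

In both cases, $C\ge8$ implies $n\ge\sigma^{32}\ge50^{32}$. In particular, $\lambda\ln n\le n^{1/4}$.

**Lemma 5** *In each case of Theorem 3 there is a finitely supported $\xi$ with $|\xi|\le n^{1/4}$ such that*

*(i) $\varphi(\sigma t)\le\varphi(t)+5$ for all $t>0$;*

*(ii) $\Pr(\xi=\xi^*)\ge n^{-1/8}$;*

*(iii) $\varphi(n^{-1/4})<\xi^*-C/2-1$.*

*In case (b), $\xi$ is symmetric and $|\xi|\le C$.*

*Proof* *Case (a).* Let $\xi=-Y$, where $Y=\sigma^i$ with probability $\sigma^{-i}$ for $i=1,\dots,C$, and $Y=0$ otherwise. Then $Y\le\sigma^C\le n^{1/4}$ and $\xi^*=0$. Also $\Pr(Y=0)\ge1/2$, which gives (ii).

Put $\psi(t)=\mathrm E(1-e^{-tY})$ and $f(z)=(1-e^{-z})/z$. The function $f$ decreases from 1 to 0, and

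$$G(t):=\frac{\psi(t)}t=\sum_{i=1}^Cf(t\sigma^i).$$

We have $\psi(t)\le1/2$. Since $1-e^{-z}\le\sqrt z$, we also have $\psi(t)\le\sqrt t\,\mathrm E\sqrt Y\le\sqrt t$. From $\psi\le-\ln(1-\psi)\le\psi+\psi^2$ we obtain

$$G(t)\le-\varphi(t)\le G(t)+1 .$$

The difference $G(t)-G(\sigma t)$ telescopes to $f(t\sigma)-f(t\sigma^{C+1})\le1$, which proves (i). At $t=n^{-1/4}$ every argument of $f$ is at most 1. Hence $G(t)\ge(1-1/e)C>C/2+1$, which proves (iii).

*Case (b).* Let $\Pr(\xi=i)=\Pr(\xi=-i)=e^{-\sigma^i}$ for $i=1,\dots,C$, and let $\xi=0$ otherwise. Then $\xi^*=C$, and (ii) follows from $\sigma^C\le\frac18\ln n$.

For $t\ge1$, let $j=\lceil\log_\sigma t\rceil$. Since $\sigma^{j+d}\ge2td$ for $d\ge1$,

$$\mathrm E\,e^{t\xi}\le e^{tj}\Big(1+\sum_{d\ge1}e^{-td}\Big)\le e^{tj+1}.$$

So $\varphi(t)\le j+1$. In particular, $\varphi(t)\le\varphi(1)\le1$ for $t\le1$, which gives (iii).

Let $b(t)=\min\{C,\max\{0,\log_\sigma t\}\}$. The bounds above and $\varphi\le C$ give $\varphi\le b+2$. In the other direction, $\varphi\ge\mathrm E\,\xi=0$ everywhere. If $i=\lfloor b(t)\rfloor\ge1$, then $\varphi(t)\ge i-\sigma^i/t\ge i-1$. Thus $|\varphi-b|\le2$. Since $b(\sigma t)\le b(t)+1$, (i) follows. □

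### 4.3 Hiding the cover

*Proof of Theorem 3* Let $\mathbf X\in\mathbb R^n$ have independent coordinates distributed as $\xi$. The decoys form the finite set

$$K_0=\big\{\mathrm E[\mathbf X\mid \mathbf X\in E]\ :\ \Pr(\mathbf X\in E)\ge n^{-\lambda}\big\},$$

where $E$ ranges over subsets of the support of $\mathbf X$. Let $g_0(\mathbf w)=\max_{\mathbf x\in K_0}\mathbf w\cdot\mathbf x$.

Draw $n^3$ independent copies $\mathbf X_j$ of $\mathbf X$. The family has one state, with an action of unit duration for each vector of $K_0$ and each $\mathbf X_j$. That vector is the action's feature vector. The solver breaks ties in favor of $K_0$, by a fixed rule. We take $\gamma=8$. A task from $D$ is the mean of $\tau=8\lambda$ independent, uniformly chosen unit vectors.

*Step 1: a fixed query rarely reveals the cover.* For every $\mathbf w\in\mathbb R^n$,

$$\Pr\big(\mathbf w\cdot\mathbf X>g_0(\mathbf w)\big)<n^{-\lambda}.\tag{2}$$

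Otherwise, conditioning on this event would give a point of $K_0$ with gain above $g_0(\mathbf w)$.

*Step 2: the $\mathbf X_j$ form a cover.* Let $B$ be the unit $\ell_1$ ball in case (b), and its nonnegative part in case (a). For $\mathbf w\in B$, independence (and symmetry in case (b)) gives

$$F_{\mathbf w}(t):=\frac1t\ln\mathrm E\,e^{t\,\mathbf w\cdot\mathbf X}=\sum_{u:\,w_u\ne0}|w_u|\,\varphi(t|w_u|).$$

Put $\beta=\frac1{10}\ln n$, so that $\beta\ge1$ and $e^{\sigma\beta}=n^\lambda$. For $\mathbf x\in K_0$, Jensen's inequality gives $e^{\sigma\beta\,\mathbf w\cdot\mathbf x}\le n^\lambda\,\mathrm E\,e^{\sigma\beta\,\mathbf w\cdot\mathbf X}$. Together with Lemma 5(i), this yields

$$g_0(\mathbf w)\le F_{\mathbf w}(\sigma\beta)+1\le F_{\mathbf w}(\beta)+6 .\tag{3}$$

Let $V=e^{\beta\,\mathbf w\cdot\mathbf X}$. We have $F_{\mathbf w}(2\beta)\le F_{\mathbf w}(\sigma\beta)\le F_{\mathbf w}(\beta)+5$. The Paley–Zygmund inequality therefore gives

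$$\Pr\Big(V\ge\tfrac12\mathrm EV\Big)\ge\frac{(\mathrm EV)^2}{4\,\mathrm EV^2}=\frac14e^{-2\beta(F_{\mathbf w}(2\beta)-F_{\mathbf w}(\beta))}\ge\frac1{4n}.$$

On this event, $\mathbf w\cdot\mathbf X\ge F_{\mathbf w}(\beta)-1\ge g_0(\mathbf w)-7$. So for a fixed $\mathbf w\in B$, all the $\mathbf X_j$ have gain below $g_0(\mathbf w)-7$ with probability at most $e^{-n^2/4}$.

At most $(2n^2+1)^n$ points of $B$ have all coordinates in $n^{-2}\mathbb Z$. With probability at least $1/2$, this failure occurs at none of them. Rounding any $\mathbf w\in B$ toward zero to such a point changes each gain by at most $n^{-1}\cdot n^{1/4}\le1/2$. Hence, with probability at least $1/2$, the $\mathbf X_j$ serve all of $\mathcal W$ at accuracy 8.

*Step 3: each decoy serves few tasks.* Fix $\mathbf x\in K_0$ and let $Z=\{u:x_u\ge\xi^*-C/2\}$. We claim that $|Z|<\sqrt n$. If not, apply the first inequality of (3) to the uniform weight vector on $Z$. This gives

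$$\xi^*-C/2\le\varphi\big(\lambda\ln n/|Z|\big)+1\le\varphi(n^{-1/4})+1,$$

which contradicts Lemma 5(iii).

A task $\mathbf w$ from $D$ has at most $\tau$ nonzero coordinates. By Lemma 5(ii), $\mathbf X$ equals $\xi^*$ on all of them with probability at least $n^{-\tau/8}=n^{-\lambda}$. Conditioning on this event shows that $g(\mathbf w)=\xi^*$.

If at least half of the $\tau$ draws fall outside $Z$, then $\operatorname{reg}(\mathbf w,\mathbf x)>C/4$. Therefore

$$\Pr_{\mathbf w\sim D}\big(\operatorname{reg}(\mathbf w,\mathbf x)\le C/4\big)\le2^\tau n^{-\tau/4}\le n^{-\lambda}.\tag{4}$$

*Step 4: the learner sees only decoys.* Fix the learner's random choices and sampled tasks, which are independent of the $\mathbf X_j$. Run it against the solver for $K_0$ alone. This produces at most $n^a$ queries that do not depend on the $\mathbf X_j$. By (2), some $\mathbf X_j$ beats $K_0$ on one of these queries with probability at most $n^a\cdot n^3\cdot n^{-\lambda}=1/n$. If none does, the run against the true solver is identical.

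Conditional on the cover event of Step 2, the runs differ with probability at most $2/n$. So some fixed choice of the $\mathbf X_j$ has $N(8)\le n^3$ and reveals only decoys with probability at least $1-2/n$. By (4), those decoys together serve measure at most $n^{a-\lambda}=n^{-4}$ at accuracy $C/4=C\gamma/32$. In case (b), all gains lie in $[-C,C]$, which gives spread $C/4$. □

## 5 Related work

The transfer problem and the notion of an $(\epsilon,\gamma)$-cover are due to Mehta et al. (2008). Caches of vector-valued value functions were later developed as successor features (Barreto et al. 2017). Nemecek and Parr (2021) use bounds on the optimal value to decide when to enlarge a cache, and Alegre et al. (2022) select tasks by optimistic linear support. In multi-objective planning, a set serving all weights is called an approximate convex coverage set (Roijers et al. 2013). To our knowledge, none of these methods has a guarantee polynomial in $n$ and the size of the best cache.

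Papadimitriou and Yannakakis (2000) construct approximate Pareto sets from a solver, and Diakonikolas and Yannakakis (2008) compute approximate convex Pareto sets of nearly minimum size. Recent portfolio constructions include those of Gupta et al. (2025) and Kim et al. (2026). These results cover every weight, but their general bounds are exponential in the number of objectives.

The closest results in high dimension are geometric. Blum et al. (2019) take an explicit list of points in the Euclidean unit ball whose hull is $\gamma$-approximated by $M$ of the points. They efficiently find $O(M/\gamma^{2/3})$ points with error $O(\gamma^{1/3})$. Bhattacharyya et al. (2024) learn a polytope with $M$ vertices from an optimization oracle, with the exponent of $M$ depending on the accuracy. Both guarantees hold in all directions, whereas Theorems 1 and 2 hold for most tasks of an arbitrary distribution. In return, we obtain a logarithmic loss at a fixed polynomial cost, without a list of the policies.

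Several ingredients of our proofs are classical. The gap (1) is the Bregman information of Banerjee et al. (2005). Merging by this cost follows Ward (1963) and Telgarsky and Dasgupta (2012), and the levels resemble merge-and-reduce clustering (Har-Peled and Mazumdar 2004). Lemma 4 uses Maurey's sampling argument, as in Schapire et al. (1998). Conflicting sets are analogous to the hiding sets of Kaibel and Weltge (2015). The case $\kappa(\gamma)=1$ corresponds to the stability of approximately convex functions, where a logarithmic constant and its necessity are known (Cholewa 1984; Casini and Papini 1993). The use of entropy in Proposition 1 is a standard example from that subject. Our decoys are a discrete form of zonoid trimmed regions (Koshevoy and Mosler 1997), and the comparison of random hulls with large-deviation bodies goes back to Dyer et al. (1992).

## 6 Conclusions and future work

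We showed that, on a convex set of reward weights and with access to a solver, pairwise conflicts determine whether efficient transfer is possible for all task distributions, up to a logarithmic factor in accuracy. Solving averages of compatible tasks gives a cache whose size is within a factor $O(\log\frac1{\epsilon\delta})$ of the conflict number. In the worst case, no black-box learner with polynomially many calls improves the order of the loss.

Our hypotheses concern the whole convex set, and we make no claim when a small cover exists only on the support of $D$. The families in Theorem 3 have very many actions, so the theorem leaves open what can be done with an explicit model of polynomial size. We do not know whether the dependence on $\Lambda$ in Theorem 2(b) is necessary. It would also be useful to obtain similar guarantees when tasks arrive in an adversarial order.
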